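# Convergence Analysis of BALM with Finitely Many Inner Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this report, we determine how many Gauss–Seidel sweeps the augmented Lagrangian algorithm BALM should perform between parameter updates. We treat closed semialgebraic constraint sets and $C^2$ semialgebraic costs that are blockwise convex (weakly so in the constrained block). Let BALM perform $\lceil c\sigma^p\rceil$ sweeps when the penalty is $\sigma$. Suppose that the trial multipliers are bounded and that the iterates have a limit point at which the Hessian in the unconstrained variables is positive definite. If $1\le p<2$, the whole sequence converges to that point and the point is stationary, even when the penalty tends to infinity. This range is exact: for $p<1$ the limit can be nonstationary, and for $p\ge2$ the iterates can fail to converge.

## 1 Introduction

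BALM [1] fits a bilinear model in which one factor is confined to a manifold. An inner Gauss–Seidel loop decreases an augmented Lagrangian, and an outer loop then updates either the multiplier or the penalty. Xavier, Del Bue, Agapito and Paladini [2] proved that all limit points are stationary if the multipliers are bounded and every subproblem is solved to exact stationarity. Their inner loops therefore run forever, and convergence of the iterates is left open.

Here, outer iteration $k$ performs a finite number $\ell_k$ of sweeps with penalty $\sigma^k$, and no accuracy test is imposed. The constraint set is any closed set, and the cost is $C^1$ and blockwise convex in the sense of section 2. Assuming bounded trial multipliers, we prove the following (see section 3).

- If $\sum_k\ell_k/\sigma^k=\infty$, every regular limit point is stationary.
- If the problem is $C^2$ and semialgebraic and $\ell_k=O((\sigma^k)^p)$ with $p<2$, one nondegenerate limit point forces the whole sequence to converge.

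An explicit example shows that the series condition cannot be weakened and that $p=2$ cannot be allowed (see section 4). The main intermediate result is a bound on the length of a Gauss–Seidel run that is uniform in the penalty (see section 2).

**Earlier work.** Safeguarded augmented Lagrangian and penalty decomposition methods solve their subproblems to vanishing tolerances, and their global theory concerns limit points [3, 4, 5]. Whole-sequence convergence is known for nonconvex ADMM with a sufficiently large penalty that is eventually constant [6, 7, 8].

The closest results allow an unbounded penalty and take one sweep per iteration. Lin, Chen and Ma [9] showed that $\sum1/\sigma^k=\infty$ is the right condition for convex robust PCA. Magnússon et al. [10, proposition 1] used the same condition for a nonconvex penalty method without set constraints, assuming that the iterates converge. Tao [11] proved whole-sequence convergence of a smoothing method on a convex set, for prescribed parameters of order $k^{-\beta}$ with $1/2<\beta\le1$.

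In BALM the penalty is chosen adaptively, and it can stay constant for arbitrarily long before growing again. The errors of order $(\sigma^k)^{-2}$ made in each sweep then need not be summable, which is the main difficulty. To our knowledge, no sharp two-sided condition on the number of sweeps was known in this setting. We use the Łojasiewicz length argument of [12], and we were guided by its counterpart for perturbed gradient flows [13].

## 2 Block coordinate descent

The problem is

$$\text{minimize } f(x_1,x_2)\quad\text{subject to } x_2\in X,\tag{1}$$

where $x_1=(y_1,\dots,y_m)$ consists of $m\ge0$ blocks. As in [2], we introduce a copy $x_3\in X$ of $x_2$. We write $x=(x_1,x_2,x_3)$, $w=(x_1,x_2)$, $r=x_2-x_3$ and

$$L_\sigma(x;\lambda)=f(w)-\lambda^\top r+\frac\sigma2\|r\|^2 .$$

All penalties satisfy $\sigma\ge\sigma^0>0$, and $\nabla_1,\nabla_2$ denote gradients in $x_1,x_2$. Assumptions A and B below hold throughout. Assumption C is used only where stated.

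- A) $X$ is nonempty and closed.
- B) $f$ is $C^1$. As a function of any single block $y_i$, it is convex and attains its minimum. For some $0\le\rho<\sigma^0$, the function $f(x_1,\cdot)+\frac\rho2\|\cdot\|^2$ is convex for every $x_1$.
- C) $f$ is $C^2$, and $f$ and $X$ are semialgebraic.

**First-order necessary conditions.** Let $N_X$ be the limiting normal cone [14, chapter 6]. Its graph is closed, and $q-\xi\in N_X(\xi)$ whenever $\xi$ is a nearest point of $X$ to $q$. We call $\bar x$ *stationary* if

$$\bar x_2=\bar x_3\in X,\qquad \nabla_1f(\bar w)=0,\qquad -\nabla_2f(\bar w)\in N_X(\bar x_3).\tag{2}$$

Where $X$ is an embedded submanifold, $N_X$ is the normal space and (2) is equivalent to conditions (23)–(26) of [2].

**Block coordinate descent method.** A *sweep* $x\mapsto x^+$ starts with $x_3\in X$ and minimizes $L_\sigma(\cdot;\lambda)$ exactly over $y_1,\dots,y_m,x_2$ and $x_3\in X$, in this order. Ties are broken arbitrarily. Put $\Delta=x_2^+-x_2$, $\mu^+=\lambda-\sigma r^+$ and $D=L_\sigma(x;\lambda)-L_\sigma(x^+;\lambda)$. Then

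$$D\ge f(x_1,x_2)-f(x_1^+,x_2)+\tfrac12(1-\rho/\sigma^0)\,\sigma\|\Delta\|^2,\tag{3}$$

$$\nabla_2f(w^+)=\lambda-\sigma r-\sigma\Delta,\tag{4}$$

$$-\mu^+\in N_X(x_3^+),\qquad \|\mu^+\|\le\|\nabla_2f(w^+)\|.\tag{5}$$

Relations (3) and (4) come from strong convexity and optimality in the $x_2$ step. For (5), observe that $x_3^+$ is a nearest point of $X$ to $q=x_2^+-\lambda/\sigma$, that $\sigma(q-x_3^+)=-\mu^+$, and that $\sigma(q-x_3)=-\nabla_2f(w^+)$.

**Regular points.** We call $\bar w$ *regular* if $\bar x_1$ has a compact neighborhood $V$ with two properties:

- at every point of $V\times\{\bar x_2\}$, a block $y_i$ that minimizes $f$ with the other variables fixed is the only such minimizer;
- $\nabla_1f(\cdot,\bar x_2)$ has no zero in $V\setminus\{\bar x_1\}$.

Under C, we call $\bar w$ *nondegenerate* if $\nabla^2_{11}f(\bar w)$ is positive definite. Such a point is regular, because $f$ is strongly convex in $x_1$ near it. If $m=0$, both conditions are vacuous.

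**Lemma 1.** *Let $\bar w$ be regular. Consider a sequence of sweeps, with arbitrary parameters, along which $x_1\in V$, $x_2\to\bar x_2$ and $D\to0$. Then $w\to\bar w$, $w^+\to\bar w$ and $\nabla_1f(\bar w)=0$.*

**Proof of lemma 1:** We adapt the proof of proposition 2.7.1 in [15]. It suffices to treat a subsequence along which $w\to w'=(x_1',\bar x_2)$. For every $y$,

$$f(w)-D\le f(y_1^+,y_2,\dots,y_m,x_2)\le f(y,y_2,\dots,y_m,x_2).$$

In the limit, $y_1'$ minimizes $f$ over the first block at $w'$.

Suppose that $\|y_1^+-y_1\|\ge\beta>0$ infinitely often. By convexity, the point of the segment $[y_1,y_1^+]$ at distance $\beta$ from $y_1$ has cost at most $f(w)$. These points accumulate at a second minimizer, which regularity excludes. Hence $y_1^+\to y_1'$.

Repeating the argument for $y_2,\dots,y_m$ gives $x_1^+\to x_1'$ and $\nabla_1f(w')=0$. Thus $x_1'=\bar x_1$. Finally, $\Delta\to0$ by (3). ∎

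**The Łojasiewicz inequality.** Let C hold, let $\bar x_2\in X$, and put $\bar f=f(\bar w)$. There are $\theta\in[1/2,1)$ and $C_0$ such that

$$|f(x_1,x_3)-\bar f|^\theta\le C_0\Big(\|\nabla_1f(x_1,x_3)\|+\operatorname{dist}\big(-\nabla_2f(x_1,x_3),N_X(x_3)\big)\Big)\tag{6}$$

for all $(x_1,x_3)$ near $\bar w$ with $x_3\in X$. At stationary points, this is theorem 3.1 of [16], applied to $f$ plus the indicator of the constraint. That theorem covers subanalytic functions that are continuous on a closed domain. Near other points, the right side of (6) is bounded away from zero. The exponent $\theta$ may be replaced by any larger number below $1$. Define

$$\varphi(e)=\int_{\bar f}^{e}|u-\bar f|^{-\theta}\,du .$$

This function is increasing and Hölder continuous on $\mathbb R$ with exponent $1-\theta$.

**Theorem 1. (Length of a Gauss–Seidel run)** *Let C hold, let $\bar w$ be nondegenerate with $\bar x_2\in X$, let (6) hold, and let $K>0$. There are $\epsilon,C>0$ with the following property.*

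*Take $\sigma\ge\sigma^0$, $\|\lambda\|\le K$ and $1\le\ell\le K\sigma^{2\theta}$. Let $x^{[0]},\dots,x^{[\ell]}$ be generated by $\ell$ sweeps, and put $E_t=L_\sigma(x^{[t]};\lambda)$. Suppose that*

$$\operatorname{dist}\big(-\lambda,N_X(x_3^{[0]})\big)\le\sigma\|r_0\|\le K,\tag{7}$$

*and that $\|r_0\|$, $E_0-E_\ell$ and all $\|w_t-\bar w\|$ are at most $\epsilon$. Then*

$$\sum_{t<\ell}\|x_2^{[t+1]}-x_2^{[t]}\|\le C\big(\varphi(E_0)-\varphi(E_\ell)+\|r_0\|^{1-\theta}\big).\tag{8}$$

Here $w_t$ and $r_t$ are the $w$ and $r$ of $x^{[t]}$. The constants do not depend on $\sigma$. Moreover, the error term in (8) involves only the initial residual $r_0$, which the outer loop of BALM controls.

**Proof of theorem 1:** The symbol $\lesssim$ hides constants that are independent of $\sigma$, $\lambda$, $\epsilon$ and the run. In particular, $1\lesssim\sigma$. Fix a product of balls $U$ around $\bar w$ on which (6) holds, $\nabla f$ is bounded and Lipschitz, and $f$ is uniformly strongly convex in $x_1$. Take $\epsilon\le1$ so small that the intermediate points of all sweeps lie in $U$. Put

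$$D_t=E_t-E_{t+1},\qquad D=E_0-E_\ell,\qquad G_t=\sqrt{\sigma D_t},$$

$$\omega=\min\{1,\ \sigma\|r_0\|+\sqrt{\sigma D}\},\qquad \tau=\omega\sigma^{-\theta}.$$

If $D=0$, the left side of (8) vanishes by (3). So we assume $D>0$.

*Step 1: the residuals.* By (3), $\sigma\|\Delta_t\|\lesssim G_t$. Each minimization over a block $y_i$ lowers $f$ by at least a constant times the squared step, and it makes the corresponding partial gradient vanish. Therefore

$$\|w_{t+1}-w_t\|+\|\nabla_1f(w_t)\|+\|\nabla_1f(w_{t+1})\|\lesssim\sqrt{D_t}\lesssim G_t.\tag{9}$$

By the Cauchy–Schwarz inequality, $\sum_t\|\Delta_t\|\lesssim\sqrt{\ell D/\sigma}\lesssim\sqrt{\sigma D}$. Strong convexity and (9) give, for all $0\le s,t\le\ell$,

$$\|x_1^{[t]}-x_1^{[s]}\|\lesssim\|\nabla_1f(x_1^{[t]},x_2^{[s]})-\nabla_1f(w_s)\|\lesssim\sqrt D+\|x_2^{[t]}-x_2^{[s]}\|.$$

Hence $\|w_t-w_s\|\lesssim\sqrt{\sigma D}$. Subtracting (4) for sweep $0$ from (4) for sweep $t$ now yields $\sigma\|r_t-r_0\|\lesssim\sqrt{\sigma D}$. Also, $\sigma\|r_t\|\lesssim1$ by (5) and (7). Using (4) and (9) once more, we obtain

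$$\sigma\|r_t\|\lesssim\omega,\qquad\|\nabla_2f(w_t)-\lambda\|\lesssim\omega\qquad(0\le t<\ell).\tag{10}$$

In particular, $\|r_t\|\lesssim\sqrt\epsilon$. So $(x_1^{[t]},x_3^{[t]})\in U$ if $\epsilon$ is small enough.

*Step 2: an inequality for the augmented Lagrangian.* Call $t<\ell$ *admissible* if $t\ge1$, or if $t=0$ and $G_0\ge\sigma\|r_0\|$. For admissible $t$,

$$\operatorname{dist}\big(-\nabla_2f(w_{t+1}),N_X(x_3^{[t]})\big)\lesssim G_t .$$

This follows from (4) and (5) when $t\ge1$, and from (4) and (7) when $t=0$. Thus (6), (9) and (10) give

$$|f(x_1^{[t]},x_3^{[t]})-\bar f|^\theta\lesssim G_t+\|r_t\|\lesssim G_t+\tau.$$

By Taylor's formula and (10),

$$|E_t-f(x_1^{[t]},x_3^{[t]})|\lesssim\|\nabla_2f(w_t)-\lambda\|\,\|r_t\|+\sigma\|r_t\|^2\lesssim\omega^2/\sigma .$$

Since $2\theta\ge1$, we have $(\omega^2/\sigma)^\theta\le\tau$ and $D_t^\theta\le\sqrt{D_t}\lesssim G_t$. Consequently, for admissible $t$,

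$$|e-\bar f|^\theta\lesssim G_t+\tau\qquad\text{for all }e\in[E_{t+1},E_t].\tag{11}$$

*Step 3: summing the steps.* Put $\Phi=\varphi(E_0)-\varphi(E_\ell)$. If $t=0$ is not admissible, then $\|\Delta_0\|\lesssim\|r_0\|\le\|r_0\|^{1-\theta}$. If $t$ is admissible and $G_t>\tau$, then (11) gives

$$\varphi(E_t)-\varphi(E_{t+1})\gtrsim D_t/G_t=G_t/\sigma\gtrsim\|\Delta_t\|.$$

These steps have total length $\lesssim\Phi$.

The remaining indices are admissible and satisfy $G_t\le\tau$. We call them *slow*. Their total length is $\lesssim\ell\tau/\sigma\lesssim\omega\sigma^{\theta-1}$. Suppose that a slow index $t$ exists. There are two cases.

1. $\sigma\|r_0\|\ge\sqrt{\sigma D}$. Then $\omega\le\omega^{1-\theta}\le(2\sigma\|r_0\|)^{1-\theta}$, so $\omega\sigma^{\theta-1}\lesssim\|r_0\|^{1-\theta}$.
2. $\sigma\|r_0\|<\sqrt{\sigma D}$. Then $D\ge\omega^2/(4\sigma)$, so $[E_\ell,E_0]$ has a subinterval of length $\omega^2/(4\sigma)$ that contains $E_t$. On this subinterval, (11) gives $|e-\bar f|^\theta\lesssim\tau+(\omega^2/\sigma)^\theta\lesssim\tau$. Hence $\Phi\gtrsim\omega^2/(\sigma\tau)=\omega\sigma^{\theta-1}$.

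In both cases (8) follows. ∎

**Application to BALM.** In BALM, $x_1=(z,S)$, $x_2=M$ and $f=\|Y(z)-SM\|^2$, where $z$ fills the missing entries of the data matrix. A sweep is one pass of algorithm 2.1 in [2]. Assumption B holds with $\rho=0$. The sets for nonrigid structure from motion, articulated structure from motion and photometric stereo are closed and semialgebraic. So A and C hold without deleting singular points, as was done in [2].

The Hessian in $(z,S)$ is singular exactly when some $S\ne0$ makes $SM$ vanish at all observed entries. A point is therefore nondegenerate exactly when the following holds:

> (R) for each row of the data, the columns of $M$ indexed by the observed entries of that row form a matrix of full row rank.

For complete data, (R) is the full rank condition used in [2]. With missing data it is stronger.

## 3 BALM

**Augmented Lagrangian approach.** The following method keeps the outer loop of [2] unchanged. The integers $\ell_k\ge1$ may depend on the past in any way.

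**Algorithm 3.1 (BALM with finite inner loops)**

1. Choose $\sigma^0>0$, $\lambda^0$, $\gamma>1$, $0<\eta<1$ and $x^0$ with $x_3^0\in X$. Set $k=0$ and $\epsilon_{\rm best}=+\infty$.
2. Obtain $x^{k+1}$ from $x^k$ by $\ell_k$ sweeps on $L_{\sigma^k}(\cdot;\lambda^k)$.
3. Form the *trial multiplier* $\mu^{k+1}=\lambda^k-\sigma^kr^{k+1}$.
4. If $\|r^{k+1}\|^2<\eta\,\epsilon_{\rm best}$, *accept*: set $\lambda^{k+1}=\mu^{k+1}$, $\sigma^{k+1}=\sigma^k$ and $\epsilon_{\rm best}=\|r^{k+1}\|^2$.
5. Otherwise, *reject*: set $\lambda^{k+1}=\lambda^k$ and $\sigma^{k+1}=\gamma\sigma^k$.
6. Increase $k$ by one and return to step 2.

**Theorem 2. (Convergence of BALM)** *Let A and B hold, let $\{\mu^k\}$ be bounded, and let $\bar x$ be a limit point of $\{x^k\}$.*

*(a) If $\bar w$ is regular and $\sum_k\ell_k/\sigma^k=\infty$, then $\bar x$ is stationary.*

*(b) If C holds, $\bar w$ is nondegenerate and $\ell_k=O((\sigma^k)^p)$ for some $p<2$, then $x^k\to\bar x$. Moreover, the path of $x_2$ over all sweeps has finite length.*

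*In particular, let $\ell_k=\lceil c(\sigma^k)^p\rceil$ with $c>0$ and $1\le p<2$. If C holds and $\bar w$ is nondegenerate, then $x^k\to\bar x$ and $\bar x$ is stationary.*

The theorem does not assume that the iterates or the penalties are bounded. It does not assert that $\bar x$ is a local minimizer. Block convexity and regularity play the role that they have in theorem 1 of [2]. Bounding $\mu^k$ asks somewhat more than bounding $\lambda^k$, but proposition 1 below shows that it is often automatic.

Put $A_k=L_{\sigma^k}(x^k;\lambda^k)$, $B_k=L_{\sigma^k}(x^{k+1};\lambda^k)\le A_k$ and $J_k=A_k-B_{k-1}$. A direct computation gives

$$J_k=\begin{cases}\sigma^{k-1}\|r^k\|^2&\text{if $r^k$ was accepted,}\\[2pt] \frac{\gamma-1}2\,\sigma^{k-1}\|r^k\|^2&\text{if $r^k$ was rejected.}\end{cases}\tag{12}$$

The next lemma counts the two kinds of iteration separately, in the spirit of [17].

**Lemma 2.** *Let $\{\mu^k\}$ be bounded, and choose $K$ with $\|\lambda^k-\mu^{k+1}\|\le K$ for all $k$. Then $J_k\le\gamma K\|r^k\|$ and, for every $\beta>0$,*

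$$\sum_{k\ge1}\|r^k\|^\beta\le C_\beta(K/\sigma^0)^\beta,\tag{13}$$

*where $C_\beta$ depends only on $\beta,\gamma,\eta$. If $\bar x$ is a limit point, then $\bar x_2=\bar x_3\in X$, both $A_k$ and $B_k$ tend to $f(\bar w)$, and*

$$\sum_{k\ge0}(A_k-B_k)=A_0-f(\bar w)+\sum_{k\ge1}J_k<\infty.\tag{14}$$

**Proof of lemma 2:** Each $\lambda^k$ is either $\lambda^0$ or a trial multiplier, so $K$ exists. We have $\sigma^k\|r^{k+1}\|\le K$, which bounds $J_k$. The $n$-th accepted residual has norm at most $\eta^{(n-1)/2}K/\sigma^0$. The $n$-th rejected residual has norm at most $\gamma^{1-n}K/\sigma^0$. This proves (13).

The sequence $A_k-\sum_{j\le k}J_j$ is nonincreasing, and $\sum J_j<\infty$. Since $r^k\to0$ and $\sigma^k\|r^k\|\le\gamma K$, we have $A_k\to f(\bar w)$ along a subsequence on which $x^k\to\bar x$. Hence $A_k$ and $B_k=A_{k+1}-J_{k+1}$ tend to $f(\bar w)$. Telescoping gives (14). ∎

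**Proof of theorem 2:** Number all sweeps consecutively. Sweep $t$ maps $x^{[t]}$ to $x^{[t+1]}$, uses the parameters $\sigma_t,\lambda_t$, and achieves the decrease $D_t$. By (14), $\sum D_t<\infty$. With $V$ as in the definition of regularity, put

$$I_\delta=\{t:\ x_1^{[t]}\in V,\ \|x_2^{[t]}-\bar x_2\|\le\delta\}.$$

Lemma 1 gives $\nabla_1f(\bar w)=0$. Arguing by contradiction, it also gives the following property. For every $\epsilon>0$, there are $\delta_0>0$ and $t_0$ such that, for all $\delta\le\delta_0$,

$$t\in I_\delta,\ t\ge t_0\quad\Longrightarrow\quad\|w_t-\bar w\|\le\epsilon,\quad\|w_{t+1}-\bar w\|\le\epsilon,\quad x_1^{[t+1]}\in V.\tag{15}$$

*Part (a).* For $t\ge1$, put $\mu_t=\lambda_{t-1}-\sigma_{t-1}r_t$. By (5), $-\mu_t\in N_X(x_3^{[t]})$. Let $\varepsilon_t=\|r^k\|$ if $t$ is the first sweep of outer iteration $k$, and let $\varepsilon_t=0$ otherwise.

The vector $\lambda_t-\sigma_tr_t-\mu_t$ vanishes inside an outer iteration. It equals $-\sigma_tr_t$ after an acceptance, and $-(\sigma_t-\sigma_{t-1})r_t$ after a rejection. So (4) gives

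$$\|\nabla_2f(w_{t+1})-\mu_t\|\le g_t:=\sigma_t(\|\Delta_t\|+\varepsilon_t).$$

By (3), (13) and (14), $\sum g_t^2/\sigma_t<\infty$.

We claim that $\liminf_{t\in I_\delta}g_t=0$ for every small $\delta>0$. Otherwise, $g_t$ is eventually bounded away from zero on $I_\delta$. Then

$$\sum_{t\in I_\delta}1/\sigma_t<\infty,\qquad\sum_{t\in I_\delta}\|\Delta_t\|\le\sum_{t\in I_\delta}g_t/\sigma_t<\infty .$$

Choose $t\in I_{\delta/2}$ with $t\ge t_0$ so large that the tail of the second series is below $\delta/2$. By (15) and induction, all later indices belong to $I_\delta$. Hence $\sum_k\ell_k/\sigma^k=\sum_t1/\sigma_t<\infty$, a contradiction.

Consequently, there is a subsequence along which $x_1^{[t]}\in V$, $x_2^{[t]}\to\bar x_2$ and $g_t\to0$. If the penalties are bounded, then $g_t\to0$ along the whole sequence. In that case we take our subsequence to consist of outer iterates converging to $\bar x$.

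By lemma 1, $w_{t+1}\to\bar w$, so $\mu_t\to\nabla_2f(\bar w)$. Also, $r_t\to0$. For bounded penalties this follows from (13), and otherwise it follows from $r_t=(\lambda_{t-1}-\mu_t)/\sigma_{t-1}$. Thus $x_3^{[t]}\to\bar x_3$. Since the graph of $N_X$ is closed, (2) holds.

*Part (b).* Choose an exponent $\theta\ge p/2$ in (6). For $K$ large enough, every outer iteration $k\ge1$ satisfies

$$\|\lambda^k\|\le K,\qquad\ell_k\le K(\sigma^k)^{2\theta},\qquad\sigma^k\|r^k\|\le K.$$

It also satisfies the first inequality in (7). Indeed, $-\mu^k\in N_X(x_3^k)$, and $\lambda^k-\mu^k$ is either $0$ or $\sigma^{k-1}r^k$. Take $\epsilon$ and $C$ from theorem 1, and put

$$\Lambda_k=C\big(\varphi(A_k)-\varphi(B_k)+\|r^k\|^{1-\theta}\big).$$

By Hölder continuity, $\varphi(A_k)-\varphi(B_{k-1})=O(J_k^{1-\theta})$, which is summable by lemma 2. Telescoping and (13) show that $\sum\Lambda_k<\infty$.

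Take $\delta$ and $t_0$ from (15). Choose an outer iteration $k_0\ge1$ that begins after sweep $t_0$ and satisfies

$$x_1^{k_0}\in V,\qquad\|x_2^{k_0}-\bar x_2\|+\sum_{k\ge k_0}\Lambda_k\le\delta .$$

We may also require that $\|r^k\|\le\epsilon$ and $A_k-B_k\le\epsilon$ for all $k\ge k_0$.

Suppose that all indices from the start of iteration $k_0$ up to $t$ lie in $I_\delta$. By (15), theorem 1 applies to each outer iteration completed since then. It also applies to the part of the current iteration that ends with sweep $t$. The distance traveled by $x_2$ is therefore at most $\sum_{k\ge k_0}\Lambda_k$. Together with (15), this gives $t+1\in I_\delta$.

By induction, all later indices lie in $I_\delta$, and $\sum\|\Delta_t\|<\infty$. Thus $x_2^{[t]}\to\bar x_2$. Lemma 1 gives $x_1^{[t]}\to\bar x_1$, and (13) gives $x_3^k\to\bar x_3$. ∎

**Proposition 1. (Bounded trial multipliers)** *Suppose that $\|\nabla_2f(w^k)\|^2\le C_1+C_2f(w^k)$ for all $k$, with constants $C_1,C_2\ge0$. Then $\{\mu^k\}$ is bounded.*

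The hypothesis holds if the iterates are bounded. It also holds if $f$ is bounded below and $\nabla_2f$ is Lipschitz in $x_2$, uniformly in $x_1$.

**Proof of proposition 1:** If there are finitely many rejections, the increments of $\lambda^k$ decay geometrically and $\mu^k=\lambda^k$ eventually. So assume that $\sigma^k\to\infty$, and put

$$m_k=\max\{1,\|\lambda^0\|^2,\|\mu^1\|^2,\dots,\|\mu^k\|^2\}.$$

Then $\sigma^{k-1}\|r^k\|\le2\sqrt{m_k}$. By (12), $J_k\le d_km_k$, where $d_k=2\|r^k\|$ after an acceptance and $d_k=2\gamma/\sigma^{k-1}$ after a rejection. Each of these two subsequences decays geometrically, so $\sum d_k<\infty$. Completing the square in $L_\sigma$ gives

$$f(w^{k+1})\le B_k+\frac{\|\lambda^k\|^2}{2\sigma^k}\le A_0+\sum_{j\le k}d_jm_j+\frac{m_k}{2\sigma^k}.$$

Split the sum at a large fixed index. By (5) and the hypothesis, there is a constant $C'$ such that $\|\mu^{k+1}\|^2\le C'+m_k/2$ for all large $k$. Hence $m_{k+1}\le\max\{m_k,2C'\}$ for those $k$. ∎

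**Application to BALM.** For the bilinear cost, $\|\nabla_Mf\|^2\le4\|S\|^2f$. So proposition 1 applies whenever $\{S^k\}$ is bounded, and we obtain the following statement for each of the three applications.

*Run BALM with $\ell_k=\lceil c(\sigma^k)^p\rceil$, where $c>0$ and $1\le p<2$. If $\{S^k\}$ is bounded and some limit point satisfies (R), then the whole sequence converges to that point, and the point is stationary.*

This holds for all choices of $\sigma^0,\lambda^0,\gamma,\eta$, with no assumption on the multipliers.

## 4 Sharpness

A single construction shows that both restrictions in theorem 2 are needed. It is an instance of the general problem (1). We do not claim sharpness within the smaller class of bilinear costs.

**Theorem 3. (Too few and too many sweeps)** *Fix $c>0$, $p\ge0$, $\gamma>1$ and $0<\eta<1$. There are a starting point and an instance of (1), with $m=0$ and $X$ a plane in $\mathbb R^4$, with the following properties for all sufficiently large $\sigma^0$. Assumptions A, B and C hold, $\{x^k\}$ and $\{\mu^k\}$ are bounded, and:*

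*(a) for any choice of $\ell_k$ with $\sum\ell_k/\sigma^k<\infty$, the iterates converge to a nonstationary point;*

*(b) if $\ell_k=\lceil c(\sigma^k)^p\rceil$ and $p<1$, then case (a) occurs;*

*(c) if $\ell_k=\lceil c(\sigma^k)^p\rceil$ and $p\ge2$, then $\{x^k\}$ does not converge.*

Thus the last assertion of theorem 2 holds for an exponent $p\ge0$ if and only if $1\le p<2$. In particular, a fixed cap on the number of sweeps, which is the case $p=0$, does not guarantee stationarity.

**Proof of theorem 3:** Identify $\mathbb R^2$ with $\mathbb C$, using the real inner product. Let $x_2=(a,b)\in\mathbb C^2$ and $X=\mathbb C\times\{0\}$. Put $\kappa^2=8\gamma/c$ and

$$F(a)=(1-|a|)^4,\qquad\psi(a)=\kappa\,\frac a{|a|}\,\frac{1-iF(a)}{\sqrt{1+F(a)^2}}.$$

Locally, $\psi=\kappa\exp(i\Theta)$ with $\Theta=\arg a-\arctan F$. On $\Omega=\{1/2\le|a|\le3/2,\ |b|\le1\}$, define

$$f(a,b)=F(a)+\langle b,\psi(a)\rangle .$$

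Extend $f$ to a compactly supported $C^2$ semialgebraic function, using a piecewise polynomial cutoff. Its gradient and Hessian are bounded, so B holds with $\rho\le\sigma^0/2$ for large $\sigma^0$.

Start from $x_2^0=x_3^0=(4/5,0)$ and $\lambda^0=(0,\psi(4/5))$. Below, $h=1/\sigma$, $s=1-|a|$, and the constants in $O(\cdot)$ do not depend on $\sigma^0$.

*Step 1: one sweep.* We show by induction that the iterates have the form

$$x_2=(a,b),\qquad x_3=(a,0),\qquad0<s<1/4,\qquad\lambda=(0,\psi(a_*)),$$

where $a_*$ is the value of $a$ at the latest acceptance (initially $4/5$).

By (4), $x_2^+-x_3=O(h)$, so $x_2^+$ is interior to $\Omega$. Projection gives $x_3^+=(a^+,0)$. The second component of (4) gives

$$b^+=h\big(\psi(a_*)-\psi(a^+)\big),\qquad\text{so}\qquad\mu^+=(0,\psi(a^+)).$$

Let $\alpha=\Theta(a)-\Theta(a_*)$, continued along the polygonal path of the iterates and reset to $0$ at each acceptance. Put $\nu=a^+/|a^+|$ and $Q=h^2\kappa^2\sin\alpha^+$. At $a^+$ we have

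$$\nabla F=-4s_+^3\nu,\qquad\nabla\Theta=\frac{i\nu}{|a^+|}-\frac{\nabla F}{1+F^2}.$$

The first component of (4) therefore reads

$$a^+-a=-h\nabla F+Q\nabla\Theta=4h's_+^3\,\nu+\frac Q{|a^+|}\,i\nu,\qquad h'=h+\frac Q{1+F^2}=h(1+O(h)).\tag{16}$$

Taking the components of $a$ along $\nu$ and $i\nu$, we get

$$s_++4h's_+^3-2|Q|\le s\le s_++4h's_+^3 .$$

Since $0<s<1/4$ and $Q=O(h^2)$, these inequalities force $0<s_+<1/4$. This completes the induction and proves the boundedness claims. We also obtain

$$s\le s_+(1+8hs_+^2)\le s_+\exp(h/2).\tag{17}$$

*Step 2: the angle.* Put $P=h|\nabla F(a^+)|^2=16hs_+^6>0$. Taylor's formula at $a^+$ and (16) give

$$\alpha^+-\alpha=\frac{h'}{h(1+F^2)}\,P+\frac Q{|a^+|^2}+O(h)(P+|Q|)=uP+vQ,\qquad u,v\in[\tfrac12,2].\tag{18}$$

By (3) and (16), each sweep decreases the augmented Lagrangian by at least $P/16$. Lemma 2 applies with $K=2\kappa$, $A_0=5^{-4}$ and $f(\bar w)\ge0$. Summing over all sweeps, we find

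$$\sum P\le16\cdot5^{-4}+O(1/\sigma^0)\le1/8.\tag{19}$$

Each sweep changes $\alpha$ by $O(h)$. We record three consequences.

1. If $\alpha\ge0$, then $\alpha^+>0$. Otherwise $vQ\ge2h^2\kappa^2\alpha^+\ge\alpha^+$, and (18) gives $\alpha<0$.
2. If $\alpha^+\le\pi$, then $\alpha^+\ge\alpha+(P+Q)/2>\alpha$. In particular, once $\alpha\ge1$, this remains so until the next acceptance.
3. We always have $\alpha\le\pi+1/4$. Indeed, a sweep ending in $(\pi,2\pi)$ increases $\alpha$ by at most $2P$, and (19) applies.

Let $\alpha_k$ and $s_k$ be the values at the end of outer iteration $k$, before any reset. Then $\|r^{k+1}\|=2\kappa\sin(\alpha_k/2)/\sigma^k$. On $(0,\pi+1/4]$ we have $\alpha/2\le2\sin(\alpha/2)\le\alpha$. Also, $\alpha_k\ge P/2$ for the last sweep of the iteration. Hence

$$\frac{4\kappa s_k^6}{(\sigma^k)^2}\le\frac{\kappa\alpha_k}{2\sigma^k}\le\|r^{k+1}\|\le\frac{\kappa\alpha_k}{\sigma^k}.\tag{20}$$

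*Part (a).* Let $T=\sum\ell_k/\sigma^k$, which is the sum of $h$ over all sweeps. The steps of $a$ are $O(h)$ and $b\to0$, so the iterates converge. By (17), the limit has $s\ge\frac15\exp(-T/2)>0$. There $\nabla F\ne0$, whereas $N_X=\{0\}\times\mathbb C$. So the limit is not stationary.

*Part (b).* For large $\sigma^0$, every term $\ell_j/\sigma^j$ is at most $1$. Suppose that the partial sums $T_k$ of the series exceed $1$, for the first time at index $k$. Then $T_k\le2$. By (17) and (20),

$$\|r^{j+1}\|\ge c_1(\sigma^j)^{-2}\qquad(j\le k),$$

with $c_1>0$ independent of $\sigma^0$.

The $n$-th accepted residual has norm at most $\eta^{(n-1)/2}$, because $\|r^1\|\le1$. Each penalty value is used in at most one rejected iteration. Thus only $O(\log\sigma)$ of the iterations $j\le k$ use a given penalty $\sigma$. It follows that

$$T_k=O\Big(\sum_{n\ge0}(\gamma^n\sigma^0)^{p-1}\log(\gamma^n\sigma^0)\Big).$$

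The right side is below $1$ for large $\sigma^0$, a contradiction.

*Part (c).* There are infinitely many acceptances, because $r^k\to0$ while (20) keeps $\epsilon_{\rm best}$ positive.

There are also infinitely many rejections. Otherwise, $\sigma^k$ and $\ell_k$ are eventually constant and $\|r^k\|$ decays geometrically. By (20), so does $s_k$. But (19) then shows that $s\to0$ along all sweeps. So (17) gives $\liminf s_{k+1}/s_k\ge1$, which rules out geometric decay of the positive sequence $s_k$.

Now suppose that $\{x^k\}$ converges. Then $a$ and $a_*$ have the same limit along the outer iterations, so $\sigma^k\|r^{k+1}\|\to0$. By (20), $\alpha_k\to0$. Take a rejected iteration $k$ so late that $\alpha_j<1$ for all $j\ge k$.

Iteration $k+1$ starts with $\alpha=\alpha_k$. By consequence 2 of step 2, the angle increases and stays below $1$ throughout this iteration. Each sweep therefore adds at least $Q/2\ge h^2\kappa^2\alpha_k/4$. Since $\ell_{k+1}h^2\ge c$, we get

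$$\alpha_{k+1}\ge c\kappa^2\alpha_k/4=2\gamma\alpha_k .$$

As $\sigma^{k+1}=\gamma\sigma^k$, inequality (20) gives $\|r^{k+2}\|\ge\|r^{k+1}\|$. Hence iteration $k+1$ is rejected as well. By induction, all later iterations are rejected, a contradiction. ∎
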